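\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\argsup}{\mathop{\rm argsup}\limits}
\newcommand{\cov}{\mathop{\rm Cov}\nolimits}
\newcommand{\var}{\mathop{\rm Var}\nolimits}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\law}{\stackrel{\rm law}{=}}
\newcommand{\tP}{\widetilde\Phi}

\begin{document}

\title{On a Wilks Type Inequality and the Efficiency\\
of Maximum Likelihood in Change-Point Type Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many change-point, change-plane and cusp models, the limiting
log-likelihood ratio is a self-similar Gaussian field. Apart from the regular
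and the Brownian cases, neither the risk of the maximum likelihood estimator
nor the law of the likelihood ratio statistic is known. We show that both are
controlled by one number $k$, which is read off the rates of convergence. For
every such field, in every dimension, the exponential moments of the
likelihood ratio statistic are at most those of a chi-square variable with
$2k$ degrees of freedom. For the squared error of the signal, the minimax risk
equals $k$ and the risk of maximum likelihood is at most $2k$. So its
efficiency is never below $1/2$. We compute the limit of the efficiency for
isotropic fields of large dimension, and deduce that the constant $1/2$ is the
best possible. The proof rests on a convex ordering which holds in every
Gaussian shift model, and which also gives a non-asymptotic version of the
result.
\end{abstract}

\section{Introduction}

In a regular model with $d$ parameters, the maximum likelihood estimator is
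asymptotically efficient and the likelihood ratio statistic is asymptotically
$\chi^2_d$. Both facts fail in change-point type models, where the limits
depend on the model and can seldom be computed. We show here that, when the
limiting log-likelihood ratio is Gaussian, both facts survive as inequalities.

The limiting likelihood ratios in question are the random fields
\begin{equation}
\label{field}
Z(x)=\exp\Bigl\{W(x)-\frac12\,R(x)\Bigr\},\quad x\in\RR^d,
\end{equation}
where $W$ is a centered Gaussian field with $W(0)=0$ and
$\eb\bigl(W(x)-W(y)\bigr)^2=R(x-y)$. We suppose throughout that $R$ is
continuous, that $R(x)>0$ for $x\ne0$, and that for some
$H_1,\ldots,H_d\in\left]0,1\right]$ and all $s>0$,
\begin{equation}
\label{self}
R(D_sx)=s^2R(x),\quad\text{where}\quad
D_sx=\bigl(s^{1/H_1}x_1,\ldots,s^{1/H_d}x_d\bigr).
\end{equation}
These conditions express translation and scale invariance, the two typical
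properties of limit experiments (see Strasser~\cite{Str}). We put
$$
k=\frac1{H_1}+\cdots+\frac1{H_d}\,,\quad\text{so that}\quad\det D_s=s^k.
$$

Write $W(x)=\langle\Phi(x),N\rangle$, where $N$ is a white noise on a Hilbert
space, $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=R(x-y)$. Then $Z$ is the
likelihood ratio of the experiment in which one observes $\Phi(x)+N$, the true
value of $x$ being $0$. We consider the random variables
$$
\Lambda=2\ln\sup_{x}Z(x),\quad \xi=\argsup_{x}Z(x),\quad
\zeta=\frac{\int x\,Z(x)\,dx}{\int Z(x)\,dx}\,,\quad
\tP=\frac{\int\Phi(x)\,Z(x)\,dx}{\int Z(x)\,dx}\,.
$$
They are the likelihood ratio statistic, the maximum likelihood estimator, and
the Bayesian estimators of the parameter $x$ and of the signal $\Phi(x)$. The
risks of estimation of the signal, and the efficiency of maximum likelihood,
are
$$
M=\eb\|\Phi(\xi)\|^2=\eb R(\xi),\qquad B=\eb\|\tP\|^2
\qquad\text{and}\qquad E=B/M.
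$$
The loss $R$ is twice the Kullback--Leibler divergence, and so does not depend
on the parametrization. Here are two sources of the fields~\eqref{field}.

\bigskip\noindent
\textbf{Model 1.} A signal $f_\theta$, $\theta\in\Theta\subset\RR^d$, is
observed in a white Gaussian noise of level $\varepsilon\to0$. If
$$
\varepsilon^{-2}\,\bigl\|f_{\theta+D_\varepsilon x}-
f_{\theta+D_\varepsilon y}\bigr\|_{L^2}^2\to R(x-y),
$$
the finite-dimensional distributions of the normalized likelihood ratio
converge to those of $Z$. Under the usual conditions of Ibragimov and
Khasminskii~\cite{IKh}, $\Lambda$ is the limit of the likelihood ratio
statistic, while $\varepsilon^2M$ and $\varepsilon^2B$ are the asymptotic mean
integrated squared errors of the two estimators of $f_\theta$.

For a smooth family $R$ is a quadratic form and $k=d$. For the location of a
jump $R(x)=c\,|x|$ and $k=2$. For the location of a cusp $|t-\theta|^\kappa$,
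$0<\kappa<1/2$, the process $W$ is a fractional Brownian motion of index
$H=\kappa+1/2$ (see~\cite{CDK}). If $f_\theta$ is the indicator of a region
with boundary $\Gamma$, and $v_j$ is the normal velocity of $\Gamma$ with
respect to $\theta_j$, then $R(x)=\int_\Gamma|\langle x,v\rangle|$ and $k=2d$.
Parameters of different kinds give different exponents $H_j$.

\bigskip\noindent
\textbf{Model 2.} One observes $n$ independent copies of $(X,U,Y)$, where
$X\in\RR^d$,
$$
Y=\delta_n\,\mathbf{1}_{\{U>\langle\theta,X\rangle\}}+\epsilon,
$$
and $\epsilon$ is an independent standard normal variable. Let the jump be
small: $\delta_n\to0$ and $n\delta_n^2\to\infty$. With the normalization
$\theta+x/(n\delta_n^2)$, the limiting likelihood ratio of this change-plane
model is $Z$ with $k=2d$ and
$$
R(x)=\eb\,\bigl[\,|\langle x,X\rangle|\;p\bigl(\langle\theta,X\rangle\mid
X\bigr)\bigr],
$$
where $p$ is the conditional density of $U$. See Hansen~\cite{Han} for $d=1$,
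and Yu and Fan~\cite{YF} and Lee, Liao, Seo and Shin~\cite{LLSS} for $d\geq2$.
In the latter case the law of $\Lambda$ depends on the design.

\bigskip

Exact results are available when $d=1$ and $R(x)=|x|$. Terent'yev~\cite{Ter}
found $\eb\xi^2=26$, and Rubin and Song~\cite{RS} found
$\eb\zeta^2=16\sum n^{-3}$, so the efficiency for the quadratic loss is about
$0.74$. The variable $\Lambda/2$ is the larger of two independent standard
exponential variables. This gives confidence intervals~\cite{Han} and the
penalty $M=3$ in Akaike's criterion (Ninomiya~\cite{Nin}). Dachian~\cite{Dac}
proved that the Poisson type likelihood ratios tend to this Brownian one for
small jumps. For large jumps he obtained the efficiency $1/2$, and he
conjectured from simulations that in his family it is never smaller. The value
$1/2$ has a simple meaning: it is the efficiency of a point drawn at random
from the posterior distribution. We ask whether maximum likelihood does at
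least as well as such a point for all the Gaussian limits~\eqref{field}.

For these limits much less is known. The fractional Brownian motion was studied
by Novikov, Kordzakhia and Ling~\cite{NKL} through moment identities, bounds
and simulations. In several dimensions, chaining arguments give rates and
exponential bounds with constants that are not sharp (see Birg\'e and
Massart~\cite{BM}, Golubev and Spokoiny~\cite{GS} and, for change-planes,
Mukherjee, Banerjee and Ritov~\cite{MBR}). Fan, Hung and Wong~\cite{FHW}
showed that the likelihood ratio statistic has a gamma limit when the level
sets of the likelihood are dilations of one another. This is not the case for
a rough field.

We prove that $\eb e^{t\Lambda}\leq(1-2t)^{-k}$ for $0\leq t<1/2$, and that
$k=B\leq M\leq2k$, for every field~\eqref{field}. Hence $E\geq1/2$. We then
find the limit of $E$ for $R(x)=|x|^{2H}$ as $d\to\infty$, which shows that
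these bounds are sharp. We also obtain the same factor two, on average over
the noise level, in an arbitrary Gaussian shift model. The theorems are stated
in Section~\ref{MR} and reduced there to several lemmas, whose proofs occupy
Section~\ref{PL}. Section~\ref{NV} gives some numerical values.

\section{Main results}
\label{MR}

\begin{theorem}
\label{T1}
For every field~\eqref{field} we have
\begin{equation}
\label{wilks}
\eb\,e^{t\Lambda}\leq(1-2t)^{-k},\quad 0\leq t<1/2,
\end{equation}
and in particular $\pb\{\Lambda>2y\}\leq(y/k)^k\,e^{k-y}$ for $y\geq k$. The
minimax risk of estimation of the signal is $B=k$, while
$$
k\leq M=\eb\Lambda\leq2k.
$$
Consequently, $1/2\leq E\leq1$.
\end{theorem}

The right hand side of~\eqref{wilks} is the moment generating function of
$\chi^2_{2k}$. In Model~2, for instance, one gets confidence regions whose
critical value does not depend on the design, and each coordinate of the
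change-plane costs between $2$ and $4$ regular parameters.

The proof starts from a finite model. Let $T\subset\RR^n$ be finite, let $s>0$,
and suppose that we observe $Y=s\theta+N$, where $\theta\in T$ and $N$ is a
standard normal vector. Denote by $p_{s,\theta}$ the density of $Y$, by
$\pb_{s,\theta}$ its law and by $\widehat\theta$ the maximum likelihood
estimator. Put
$$
c_\theta(s)=\pb_{s,\theta}\bigl\{\widehat\theta=\theta\bigr\}
\quad\text{and}\quad
S(s)=\int_{\RR^n}\max_{\theta\in T}p_{s,\theta}(y)\,dy=
\sum_{\theta\in T}c_\theta(s).
$$
This is the integral of Shtarkov~\cite{Sht}, known in geometry as the Wills
functional (see Vitale~\cite{Vit} and Mourtada~\cite{Mou}). The next lemma is
the main step. It says that the normalized maximum likelihood density
$\max_\theta p_{s,\theta}/S(s)$ dominates, in the convex order, the mixture of
the $p_{s,\theta}$ with weights $c_\theta(s)/S(s)$.

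\begin{lemma}
\label{L1}
For every convex function $F$ on $\RR^n$ of at most exponential growth,
$$
\int_{\RR^n}F(y)\,\max_{\theta\in T}p_{s,\theta}(y)\,dy\geq
\sum_{\theta\in T}c_\theta(s)\,\eb_{s,\theta}F(Y).
$$
\end{lemma}

A suitable choice of $F$ relates the likelihood ratio statistic to the growth
of $S$.

\begin{lemma}
\label{L2}
Let $m_\theta=\max_{z\in T}\bigl\{\langle z-\theta,N\rangle-
\frac12|z-\theta|^2\bigr\}$. For every $\beta\in\left]0,1\right[$,
$$
\sum_{\theta\in T}c_\theta(\beta)\,\eb\,e^{(1-\beta)m_\theta}\leq S(1).
$$
\end{lemma}

To return to the field, put $Z_s=\exp\{sW-s^2R/2\}$ and, for bounded
$K\subset\RR^d$,
$$
S_s(K)=\eb\sup_{x\in K}Z_s(x).
$$
The following properties are familiar from the theory of Pickands constants
(see Dieker and Yakir~\cite{DY}).

\begin{lemma}
\label{L3}
The set function $S_s$ is finite, increasing, subadditive and translation
invariant, and $S_s(K)=S_1(D_sK)$. There is $c>0$ such that
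$S_1(K)\geq c\,\mathrm{vol}(K)$ for every box $K$.
\end{lemma}

Finally, let $\eta$ be a random point whose conditional density given $W$ is
proportional to $Z$. Identities of the following kind were obtained for $d=1$
in~\cite{NK} and~\cite{NKL}.

\begin{lemma}
\label{L4}
We have $M=\eb\Lambda$ and $B=k$, and $B$ is the minimax risk over all
estimators of $\Phi(x)$. Moreover, $\eb R(\eta)=2k$ and
$\eb|\eta|^2=2\,\eb|\zeta|^2$.
\end{lemma}

Let us deduce Theorem~\ref{T1}. Put $Q=[-1,1]^d$, $K_L=D_LQ$ and
$f(L)=L^{-k}S_1(K_L)$. By Lemma~\ref{L3}, the number
$f_*=\liminf_{L\to\infty}f(L)$ is positive and finite. Fix $A>0$ and
$\beta\in\left]0,1\right[$, and let $\partial_L$ be the set of $x\in K_L$ such
that $x+AQ\not\subset K_L$. This set is covered by $o(L^k)$ unit cubes, so
$S_\beta(\partial_L)=o(L^k)$.

We apply Lemma~\ref{L2} to $T=\Phi(G)$, where $G=K_L\cap2^{-j}\ZZ^d$. Here
$S(s)=S_s(G)$. For $x\in G$, the variable $m_{\Phi(x)}$ has the law of the
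maximum of $\ln Z$ over $G-x$, and this set contains $AQ\cap2^{-j}\ZZ^d$ if
$x\notin\partial_L$. The sum of $c_{\Phi(x)}(\beta)$ over
$x\in G\cap\partial_L$ is at most
$S_\beta(G\cap\partial_L)\leq S_\beta(\partial_L)$. Dropping these terms and
letting $j\to\infty$, we get
$$
\bigl(S_\beta(K_L)-S_\beta(\partial_L)\bigr)\,
\eb\sup_{AQ}Z^{1-\beta}\leq S_1(K_L).
$$
Since $S_\beta(K_L)=S_1(K_{\beta L})$, this reads
$$
\bigl(\beta^kf(\beta L)-o(1)\bigr)\,\eb\sup_{AQ}Z^{1-\beta}\leq f(L).
$$
Take lower limits as $L\to\infty$, divide by $f_*$, and let $A\to\infty$. We
obtain $\eb\,e^{(1-\beta)\Lambda/2}\leq\beta^{-k}$, which is~\eqref{wilks}.
The tail bound is Markov's inequality with $1-2t=k/y$. By Jensen's inequality,
$t\,\eb\Lambda\leq-k\ln(1-2t)$, and letting $t\to0$ gives $\eb\Lambda\leq2k$.
The maximum likelihood estimator has the same risk $M$ at every $x$, so $M$ is
at least the minimax risk. Lemma~\ref{L4} now completes the proof.

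\bigskip

The value $E=1$ is attained in regular models. To see that $1/2$ cannot be
improved, we consider large dimensions. For $0<H<1$ put
$$
e_H=\frac{(1-H)^{1-H}}{2\,(1-H/2)^{2-H}}\,.
$$

\begin{theorem}
\label{T2}
Let $R(x)=|x|^{2H}$ with $0<H<1$ fixed, so that $k=d/H$. As $d\to\infty$, we
have $E\to e_H$ and
$$
\eb|\zeta|^2\sim\frac12\,(2k)^{1/H},\qquad
\eb|\xi|^2\sim\Bigl(\frac k{e_H}\Bigr)^{1/H},\qquad
\frac{\eb|\zeta|^2}{\eb|\xi|^2}\to\frac12\,(2e_H)^{1/H}.
$$
In particular, for $H=1/2$ we have $M\sim\sqrt{27/2}\;d$,
$\eb|\zeta|^2\sim8d^2$, $\eb|\xi|^2\sim27d^2/2$, and the efficiency for the
quadratic loss tends to $16/27$.
\end{theorem}

As $e_H\to1/2$ when $H\to0$, the constant $1/2$ in Theorem~\ref{T1} is the
best possible, and the exponent $k$ in~\eqref{wilks} cannot be replaced by
$ck$ with a universal $c<1$. Since $|x|^2=R(x)^{1/H}$, Theorem~\ref{T2} follows
from Lemma~\ref{L4} and the next two lemmas.

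\begin{lemma}
\label{L5}
If $R(x)=|x|^{2H}$ with $0<H<1$, then $M/k\to1/e_H$ as $d\to\infty$.
\end{lemma}

\begin{lemma}
\label{L6}
Along any sequence of fields~\eqref{field} with $k\to\infty$, we have
$\bigl(R(\xi)-M\bigr)/k\to0$ and $R(\eta)/k\to2$ in $L^p$ for all $p<\infty$.
\end{lemma}

Let us also see what remains without any invariance. Let $T\subset\RR^n$ be
compact, and let again $Y=s\theta+N$, $\theta\in T$. Put
$M_\theta(s)=\eb_{s,\theta}|\widehat\theta-\theta|^2$, and denote by $B_T(s)$
the minimax quadratic risk. At a given $s$, maximum likelihood can be far from
minimax (see~\cite{BM}). On average over $s$ it loses at most a factor two.

\begin{theorem}
\label{T3}
For every compact $T\subset\RR^n$ and every $\theta\in T$,
\begin{equation}
\label{area}
\int_0^\infty M_\theta(u)\,du=2\,\eb\max_{z\in T}\langle z,N\rangle
\leq2\int_0^\infty B_T(u)\,du,
\end{equation}
and the constant in the inequality is the best possible. Moreover, for every
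$s>0$,
\begin{equation}
\label{tail}
\inf_{\theta\in T}\int_s^\infty M_\theta(u)\,du\leq
2\int_s^\infty B_T(u)\,du.
\end{equation}
\end{theorem}

If a group of isometries acts transitively on $T$, then $M_\theta$ does not
depend on $\theta$ and is at least $B_T$. The expected maximum then lies
between $\frac12\int B_T$ and $\int B_T$. This is a form of the
Dudley--Fernique theorem with a sharp upper constant. The equality
in~\eqref{area} was used by Zadik~\cite{Zad} to bound expected maxima from
below.

Denote by $I_\pi(s)$ the mutual information between $\theta$ and $Y$ under a
prior $\pi$, and put $C(s)=\max_\pi I_\pi(s)$. Theorem~\ref{T3} comes from a
second choice of $F$ in Lemma~\ref{L1}.

\begin{lemma}
\label{L7}
For finite $T$ and all $s>0$ we have $\ln S(s)-s\,S'(s)/S(s)\leq C(s)$.
\end{lemma}

Indeed, put
$$
\mu_\theta(s)=\eb\max_{z\in T}\Bigl\{\langle z-\theta,N\rangle-
\frac s2\,|z-\theta|^2\Bigr\}.
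$$
The maximum is convex in $s$, has the subgradient
$-\frac12|\widehat\theta-\theta|^2$, and lies between $0$ and $|N|^2/(2s)$.
Hence $\int_s^\infty M_\theta=2\mu_\theta(s)$, which for $s=0$ is the equality
in~\eqref{area}.

Let $T$ be finite. By Guo, Shamai and Verd\'u~\cite{GSV}, $I_\pi'(s)$ is $s$
times the Bayes quadratic risk. So $C(u)\leq C(s)+\int_s^uv\,B_T(v)\,dv$ for
$u\geq s$. Lemma~\ref{L7} says that $-\bigl(u^{-1}\ln S(u)\bigr)'\leq
u^{-2}C(u)$, and $1\leq S\leq\mathrm{card}\,T$. Integrating, we get
$$
\ln S(s)\leq s\int_s^\infty\frac{C(u)}{u^2}\,du\leq
C(s)+s\int_s^\infty B_T(v)\,dv.
$$
On the other hand, let $\pi$ attain $C(s)$, and let $Y$ have the density
$p_\pi=\sum\pi_\theta\,p_{s,\theta}$. By Jensen's inequality,
$$
C(s)+s\sum_\theta\pi_\theta\,\mu_\theta(s)=
\eb\ln\frac{\max_zp_{s,z}(Y)}{p_\pi(Y)}\leq\ln S(s).
$$
This proves~\eqref{tail} for finite $T$. Replacing a compact $T$ by a finite
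$\varepsilon$-net of it does not increase $B_T$, and changes $\mu_\theta(s)$ by
at most $\varepsilon(\sqrt n+s\,\mathrm{diam}\,T)$. So~\eqref{tail} holds in
general, and $s\to0$ gives~\eqref{area}.

Finally, let $T$ be an orthonormal basis and $s_n=\sqrt{2\ln n}$. The expected
maximum is equivalent to $s_n$ as $n\to\infty$. As
$B_T\leq\min(1,M_\theta)$, we have
$$
\int_0^\infty B_T\leq s_n+2\mu_\theta(s_n)=
s_n+2\,\eb\Bigl(\max_{i\geq2}N_i-N_1-s_n\Bigr)_+=s_n+O(1).
$$
So the constant is sharp, and Theorem~\ref{T3} is proved.

\section{Proofs of the lemmas}
\label{PL}

We begin with Lemma~\ref{L1}. Replacing $T$ by $sT$, we take $s=1$ and omit it
from the notation. After convolution with a narrow Gaussian kernel, we may
suppose that $F$ is smooth, with a gradient of at most exponential growth. The
assertion is that
\begin{equation}
\label{covsum}
\sum_{\theta\in T}\cov_\theta\bigl(F,\mathbf{1}_{\{\widehat\theta=\theta\}}
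\bigr)\geq0,
\end{equation}
where $\cov_\theta$ is the covariance under $\pb_\theta$. The terms may have
either sign, and we will combine them in pairs.

We smooth the maximum, as in Chatterjee's proof~\cite{Cha} of the
Sudakov--Fernique inequality. For $b>1$ put
$$
P=\Bigl(\sum_{z\in T}p_z^b\Bigr)^{1/b},\qquad
q_\theta=\frac{p_\theta^b}{P^b}\,,\qquad g_\theta=q_\theta^{1-1/b}.
$$
Then $0\leq g_\theta\leq1$, and $g_\theta\to\mathbf{1}_{\{\widehat\theta=
\theta\}}$ almost everywhere as $b\to\infty$. So it suffices to
prove~\eqref{covsum} with $g_\theta$ in place of the indicator. We have
$\nabla\ln q_\theta=b\sum_zq_z\,(\theta-z)$ and $p_\theta\,g_\theta=Pq_\theta$,
whence
\begin{equation}
\label{anti}
p_\theta\,\nabla g_\theta=(b-1)\,P\sum_{z\in T}q_\theta\,q_z\,(\theta-z).
\end{equation}

Recall the Gaussian covariance identity (see Houdr\'e, P\'erez-Abreu and
Surgailis~\cite{HPS}): if $N'$ is an independent copy of $N$, and $f$ and $g$
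are smooth with gradients of at most exponential growth, then
$$
\cov\bigl(f(N),g(N)\bigr)=\int_0^1\eb\,\bigl\langle\nabla
f\bigl(rN+\sqrt{1-r^2}\,N'\bigr),\nabla g(N)\bigr\rangle\,dr.
$$
Introduce the convex functions $F_r(u)=\eb F\bigl(u+\sqrt{1-r^2}\,N'\bigr)$,
and write $y_\theta=ry+(1-r)\theta$. If $y=\theta+N$, then
$\theta+rN=y_\theta$. So the identity gives
$$
\cov_\theta(F,g_\theta)=\int_0^1\!\int_{\RR^n}\bigl\langle\nabla
F_r(y_\theta),\,p_\theta(y)\,\nabla g_\theta(y)\bigr\rangle\,dy\,dr.
$$
We insert~\eqref{anti}, sum over $\theta$, and symmetrize in $\theta$ and $z$:
$$
\sum_\theta\cov_\theta(F,g_\theta)=\frac{b-1}2\int_0^1\!\int_{\RR^n}
P\sum_{\theta,z}q_\theta\,q_z\,\bigl\langle\nabla F_r(y_\theta)-\nabla
F_r(y_z),\,\theta-z\bigr\rangle\,dy\,dr.
$$
Since $y_\theta-y_z=(1-r)(\theta-z)$ and $F_r$ is convex, every scalar product
here is nonnegative. This proves Lemma~\ref{L1}.

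\bigskip

Next we prove Lemma~\ref{L2}. Both sides of its inequality are unchanged by
translations of $T$. Replace each $\theta$ by $(\theta,\varepsilon e_\theta)$,
where the $e_\theta$ are orthonormal vectors in additional dimensions. As
$\varepsilon\to0$, the quantities $c_\theta(s)$ and
$\eb\,e^{(1-\beta)m_\theta}$ converge to the original ones by dominated
convergence, ties having probability zero. The new points are affinely
independent, and so lie on a sphere. We may therefore suppose that
$|\theta|^2=a$ for all $\theta\in T$.

Put $v(y)=\max_z\langle z,y\rangle$, $F=e^{(1-\beta)v}$ and
$\gamma=e^{(1-\beta^2)a/2}$. The function $F$ is convex. The density
$p_{s,\theta}(y)$ is the standard normal density multiplied by
$\exp\{s\langle\theta,y\rangle-s^2a/2\}$. Therefore
$$
F\,\max_\theta p_{\beta,\theta}=\gamma\,\max_\theta p_{1,\theta}
\quad\text{and}\quad
F(y)\,p_{\beta,\theta}(y)=\gamma\,p_{1,\theta}(y)\,
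e^{(1-\beta)(v(y)-\langle\theta,y\rangle)}.
$$
For $y=\theta+N$ we have $v(y)-\langle\theta,y\rangle=m_\theta$, because
$\langle z-\theta,\theta\rangle=-\frac12|z-\theta|^2$. Applying Lemma~\ref{L1}
with $s=\beta$ and dividing by $\gamma$, we obtain Lemma~\ref{L2}.

\bigskip

Lemma~\ref{L7} also concerns the finite model, so we prove it now. Let $\pb_0$
be the standard normal law and
$\ell_\theta(y)=\exp\{s\langle\theta,y\rangle-s^2|\theta|^2/2\}$. Let $\pb^*$
have the density $\max_\theta\ell_\theta/S(s)$ with respect to $\pb_0$. Put
$$
\pi_\theta=\frac{c_\theta(s)}{S(s)}=\pb^*\bigl\{\widehat\theta=\theta\bigr\},
\qquad a=\sum_\theta\pi_\theta|\theta|^2,\qquad
F=\ln\sum_\theta\pi_\theta\,\ell_\theta.
$$
The function $F$ is convex and $\eb_0\,e^F=1$. By Lemma~\ref{L1} and the
positivity of the Kullback--Leibler divergence,
$$
\frac{s^2a}2-I_\pi(s)=\sum_\theta\pi_\theta\,\eb_{s,\theta}F\leq\eb^*F\leq
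\eb^*\ln\frac{d\pb^*}{d\pb_0}=
s\,\eb^*\langle\widehat\theta,Y\rangle-\frac{s^2a}2-\ln S(s).
$$
Differentiation of $S(s)=\eb_0\max_\theta\ell_\theta$ gives
$S'(s)/S(s)=\eb^*\langle\widehat\theta,Y\rangle-sa$. Hence
$\ln S(s)-s\,S'(s)/S(s)\leq I_\pi(s)\leq C(s)$, which is Lemma~\ref{L7}.

\bigskip

Before turning to the other lemmas, we collect some facts about the field.
By~\eqref{self}, the ratio of $R(x)$ to $\sum|x_j|^{2H_j}$ is bounded away from
$0$ and $\infty$. So $W$ has a continuous version, whose supremum on a bounded
set has Gaussian tails. For $t>0$ put $m(t)=\sup(W-tR/2)$ and
$m=m(1)=\Lambda/2$. Again by~\eqref{self},
\begin{equation}
\label{scal}
Z_s(\cdot)\law Z(D_s\,\cdot)\quad\text{and}\quad m(t)\law m/t.
\end{equation}
Let $V=\sup\{W(x):R(x)\leq1\}$. Splitting the space into the shells
$4^{j-1}<R\leq4^j$ gives
$$
\eb m\leq\eb V+\sum_{j\geq1}2^j\,\eb\bigl(V-2^{j-3}\bigr)_+<\infty.
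$$
As $\ln Z\leq m(1/2)-R/4$, the supremum of $Z$ is attained, and the integrals
defining $\zeta$ and $\tP$ converge. The maximizer is almost surely unique
(Kim and Pollard~\cite[Lemma~2.6]{KP}).

Write $Z_s^x(u)=Z_s(x+u)/Z_s(x)$. Under the probability $Z_s(x)\,d\pb$, the
field $W$ keeps its covariance, and $W(y)$ has the mean
$s\bigl(R(x)+R(y)-R(x-y)\bigr)/2$. So $\ln Z_s^x(u)$ has the mean
$-s^2R(u)/2$, and for every nonnegative functional $\Psi$,
\begin{equation}
\label{shift}
\eb\,\bigl[Z_s(x)\,\Psi(Z_s^x)\bigr]=\eb\,\Psi(Z_s).
\end{equation}

Lemma~\ref{L3} follows easily. Finiteness, monotonicity and subadditivity are
clear. The scaling relation comes from~\eqref{scal}, and translation
invariance from~\eqref{shift} with $\Psi=\sup_K$. Finally,
$$
\eb\sup_KZ\geq\eb\,\frac{\int_KZ^2}{\int Z}=
\int_K\eb\,\frac{Z(x)}{\int Z^x}\,dx=\mathrm{vol}(K)\;\eb\,\frac1{\int Z}\,,
$$
and the last expectation is positive.

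\bigskip

We pass to Lemma~\ref{L4}. For all $t>0$ we have
\begin{equation}
\label{sub}
m(t)-m\geq\frac{1-t}2\,R(\xi).
\end{equation}
By~\eqref{scal}, this gives $(1-t)\,\eb m/t\geq(1-t)M/2$. Letting $t\to1$ from
both sides, we get $M=2\,\eb m=\eb\Lambda$.

Let $K$ be a box containing $Q$, or the whole space, and let $s\in[1,2]$. Put
$J_K(s)=\ln\int_KZ_s$. Denote by $[\,\cdot\,]$ the average with respect to the
density proportional to $Z_s$ on $K$, and put $\tP_{K,s}=[\Phi]$. For bounded
$K$, Gaussian integration by parts gives
$\eb[W]=s\,\eb\bigl([R]-\|\tP_{K,s}\|^2\bigr)$. As $J_K'(s)=[W]-s[R]$, we get
\begin{equation}
\label{immse}
\eb J_K(1)-\eb J_K(2)=\int_1^2s\,\eb\|\tP_{K,s}\|^2\,ds.
\end{equation}
Note that $\ln Z_s+R/4\leq2m(1/4)-R/8$, that
$J_K(s)\geq-2\sup_Q(|W|+R)$, and that
$$
\|\tP_{K,s}\|^2\leq[R]\leq4\ln\bigl[e^{R/4}\bigr]\leq
4\ln\int e^{R/4}Z_s-4J_K(s).
$$
So $|J_K(s)|$ and $\|\tP_{K,s}\|^2$ have an integrable bound which does not
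depend on $K$ and $s$, and~\eqref{immse} holds for $K=\RR^d$ too. In this case
we omit the index $K$. By~\eqref{scal},
\begin{equation}
\label{Jscal}
J(s)\law J(1)-k\ln s\quad\text{and}\quad\eb\|\tP_s\|^2=B/s^2
\end{equation}
for all $s>0$. Thus~\eqref{immse} becomes $k\ln2=B\ln2$, that is, $B=k$.

By translation invariance, the Bayesian estimator of the signal has the risk
$B$ at every value of the parameter. The Bayes risk for the uniform prior on
$LQ$ is
$$
2^{-d}\int_Q\eb\|\tP_{L(Q-v),1}\|^2\,dv.
$$
By Fatou's lemma its lower limit as $L\to\infty$ is at least $B$. So $B$ is
the minimax risk.

Next, $1/\int Z=Z^x(-x)/\int Z^x$. Hence~\eqref{shift} yields
$$
\eb\,\Psi(Z^\eta)=\int\eb\Bigl[Z(x)\,\frac{Z^x(-x)}{\int Z^x}\,
\Psi(Z^x)\Bigr]dx=\int\eb\Bigl[\frac{Z(-x)}{\int Z}\,\Psi(Z)\Bigr]dx=
\eb\,\Psi(Z).
$$
So $Z^\eta$ has the law of $Z$. In particular,
\begin{equation}
\label{root}
\|\tP-\Phi(\eta)\|\law\|\tP\|,\qquad\zeta-\eta\law\zeta,\qquad
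J(1)-\ln Z(\eta)\law J(1).
\end{equation}
As $\tP$ and $\zeta$ are the conditional means of $\Phi(\eta)$ and $\eta$
given $W$, the first two relations give $\eb R(\eta)=2B$ and
$\eb|\eta|^2=2\,\eb|\zeta|^2$. Lemma~\ref{L4} is proved.

\bigskip

Theorem~\ref{T1} is now established, and we use it to prove Lemma~\ref{L6}.
For a box $K\supset Q$, the variables $J_K(1)$ and $\sup_K\ln Z$ are Lipschitz
functions of the noise. The squared norms of their gradients are
$\|\tP_{K,1}\|^2$ and the value of $R$ at the maximizer. The latter is at most
$4m(1/2)$, since the maximum is nonnegative. The Gaussian Poincar\'e
inequality and the passage to the limit $K\uparrow\RR^d$ give
$$
\var J(1)\leq k\quad\text{and}\quad\var m\leq8\,\eb m\leq8k.
$$
So, for fixed $t$, we have $m(t)=M/(2t)+O_\pb(\sqrt k)$, and~\eqref{sub}
becomes
$$
(1-t)\,R(\xi)\leq(1-t)\,M/t+O_\pb(\sqrt k).
$$
Taking $t$ close to $1$ on either side, we see that
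$\bigl(R(\xi)-M\bigr)/k\to0$ in probability.

By the last relation in~\eqref{root}, $\ln Z(\eta)=O_\pb(\sqrt k)$. For fixed
$s>0$, the conditional mean of $Z_s(\eta)/Z(\eta)$ given $W$ is
$e^{J(s)-J(1)}$. Also $\ln Z_s=s\ln Z+s(1-s)R/2$. So Markov's inequality
and~\eqref{Jscal} give
$$
\frac{s(1-s)}2\,R(\eta)\leq-k\ln s+O_\pb(\sqrt k).
$$
Taking $s$ close to $1$ on either side, we get $R(\eta)/k\to2$ in probability.

It remains to bound the moments. By~\eqref{wilks}, $\eb\,e^{m/2}\leq2^k$, so
all moments of $m/k$ are bounded. The same is then true of
$R(\xi)/k\leq4m(1/2)/k$. Let $\lambda$ be the probability measure with density
proportional to $e^{-R/2}$. By~\eqref{self} we have $\int R\,d\lambda=k$ and
$\int e^{-R/8}=2^k\int e^{-R/2}$. Jensen's inequality in the denominator gives
$$
U:=\ln\frac{\int e^{W-R/4}}{\int e^{W-R/2}}\leq
m(1/4)+k\ln2-\int W\,d\lambda.
$$
The last integral is a centered normal variable with variance at most $k$.
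Since $e^U$ is the conditional mean of $e^{R(\eta)/4}$, we have
$\pb\{R(\eta)/4>U+t\}\leq e^{-t}$. So all moments of $R(\eta)/k$ are bounded,
and Lemma~\ref{L6} is proved.

\bigskip

The last proof is that of Lemma~\ref{L5}. Put $g^2=1/(He_H)$. We first show
that
\begin{equation}
\label{gs}
d^{-1/2}\,\eb\max_{|x|=1}W(x)\to g.
\end{equation}
We view $W$ on the sphere as a spin glass, an idea due to Fyodorov and
Sommers~\cite{FS} (see also Klimovsky~\cite{Kli}). We need the following
result of Chen and Sen~\cite[Theorem~1]{CS}. Let $\nu$ be a polynomial of
degree at least two with nonnegative coefficients and $\nu(0)=0$. Let $X$ be
the centered Gaussian field on the unit sphere of $\RR^d$ with covariance
$\nu(\langle x,y\rangle)$. Then
$$
\lim_{d\to\infty}\frac{\eb\max X}{\sqrt d}=\inf_\phi\mathcal{Q}_\nu(\phi),
\qquad\mathcal{Q}_\nu(\phi)=\frac12\Bigl(\nu'(0)\,\phi(0)+
\int_0^1\Bigl(\nu''\phi+\frac1\phi\Bigr)\Bigr),
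$$
where $\phi$ runs over the positive, continuous, concave, nonincreasing
functions on $[0,1]$. In their notation, $\phi(q)=L-\int_0^q\alpha$ and
$h^2=\nu'(0)$. Their linear term is deterministic, which makes no difference
by rotation invariance and the law of large numbers.

On the sphere, $W$ has the same increments in law as the field with
$$
\nu(q)=2^{H-1}\bigl(1-(1-q)^H\bigr).
$$
This power series has nonnegative coefficients. Let $\nu_n$ be its partial
sums. The field with covariance $\nu-\nu_n$ has a canonical distance at most
$\min\bigl(|x-y|^H,\delta_n\bigr)$, where
$\delta_n^2=4\bigl(\nu(1)-\nu_n(1)\bigr)\to0$. By Dudley's bound its expected
maximum is at most
$C\sqrt d\int_0^{\delta_n}\sqrt{\ln(3u^{-1/H})}\,du$ for large $n$.
So~\eqref{gs} will follow from $\inf\mathcal{Q}_{\nu_n}\to g$.

The function $\nu'(q)/q$ is minimal at $q_0=1/(2-H)$, where it equals
$$
a=\nu''(q_0)=H(1-H)\,2^{H-1}(1-q_0)^{H-2}=H/e_H.
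$$
Moreover,
\begin{equation}
\label{value}
q_0\sqrt a+\int_{q_0}^1\sqrt{\nu''}=
\sqrt a\,\Bigl(q_0+\frac{2(1-q_0)}H\Bigr)=\frac{\sqrt a}H=g.
\end{equation}
As in~\cite[Proposition~2]{CS}, take
$\phi(q)=\nu''\bigl(\max(q,q_0)\bigr)^{-1/2}$. This function is concave and
nonincreasing, and $\mathcal{Q}_\nu(\phi)$ equals the left hand side
of~\eqref{value}. Using $\phi+\varepsilon$ with $\varepsilon\to0$, we get
$\inf\mathcal{Q}_{\nu_n}\leq\mathcal{Q}_{\nu_n}(\phi)\leq
\mathcal{Q}_\nu(\phi)=g$.

For the converse, let $a_n$ be the minimum of $\nu_n'(q)/q$ on
$\left]0,q_0\right]$. Then $a_n\to a$, since $\nu_n'/\nu'\to1$ uniformly on
this interval. For any admissible $\phi$, we have $\phi'\leq0$, and two
integrations by parts give
$$
\nu_n'(0)\,\phi(0)+\int_0^{q_0}\nu_n''\,\phi=
\nu_n'(q_0)\,\phi(q_0)-\int_0^{q_0}\nu_n'\,\phi'\geq a_n\int_0^{q_0}\phi.
$$
By the inequality of arithmetic and geometric means,
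$$
\mathcal{Q}_{\nu_n}(\phi)\geq q_0\sqrt{a_n}+\int_{q_0}^1\sqrt{\nu_n''}\,.
$$
The right hand side tends to $g$, and~\eqref{gs} is proved.

The unit ball of $\RR^d$ is a projection of the unit sphere of $\RR^{d+1}$.
So~\eqref{gs} and the Sudakov--Fernique inequality show that
$g_d:=d^{-1/2}\,\eb\max_{|x|\leq1}W(x)\to g$. Put
$V(r)=\max\{W(x):R(x)\leq r^2d\}$, so that $\eb V(r)=r\,g_d\,d$. From
$m\geq V(g)-g^2d/2$ we get $\liminf\eb m/d\geq g^2/2$.

Now let $0<\varepsilon<1/2$ and $r_j=j\varepsilon$. Splitting the space into
the shells $r_{j-1}^2d\leq R\leq r_j^2d$, we have
$$
m\leq d\,\max_{j\geq1}\Bigl(r_j\,g_d+\varepsilon r_j^2-\frac{r_{j-1}^2}2\Bigr)
+\sum_{j\geq1}\bigl(V(r_j)-\eb V(r_j)-\varepsilon r_j^2d\bigr)_+.
$$
By Gaussian concentration, the expectation of the $j$-th term of the sum is at
most $\varepsilon^{-1}\exp\{-\varepsilon^2r_j^2d/2\}$. Letting $d\to\infty$
and then $\varepsilon\to0$, we get $\limsup\eb m/d\leq g^2/2$. Thus
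$M=2\,\eb m\sim g^2d=k/e_H$, and Lemma~\ref{L5} is proved.

\section{Numerical values}
\label{NV}

The next table gives the two limiting efficiencies of Theorem~\ref{T2}. Both
increase from $1/2$ to $1$ with $H$, as the expansion
$$
\frac{\ln(2e_H)}H=\sum_{j\geq1}\frac{1-2^{-j}}{j(j+1)}\,H^j
$$
shows.

\begin{center}
\begin{tabular}{l|ccccc}
$H$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $0.9$\\
\hline
signal, $e_H$ & $0.501$ & $0.509$ & $0.544$ & $0.636$ & $0.767$\\
parameter, $\frac12(2e_H)^{1/H}$ & $0.513$ & $0.537$ & $0.593$ & $0.689$ &
$0.804$
\end{tabular}
\end{center}

When all $H_j=1/2$, Theorem~\ref{T1} gives $M\leq4d$. For $d$ separate
change-points $M=3d$, and for an isotropic change-plane of large dimension
$M\approx3.674\,d$. So in this class too the bound cannot be lowered by as
much as $9\%$.

In the same class, the tail bound of Theorem~\ref{T1} gives the following
critical values for $\Lambda$ at the level $5\%$, valid for every $R$.

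\begin{center}
\begin{tabular}{l|cccc}
$d$ & $1$ & $2$ & $5$ & $10$\\
\hline
critical value & $15.4$ & $22.2$ & $39.8$ & $66.1$
\end{tabular}
\end{center}

They are equivalent to $4d$ for large $d$. For small $d$ they are
conservative: the exact value for $d=1$ is $7.35$. We conjecture that
$\Lambda$ is stochastically smaller than $\chi^2_{2k}$, which would allow the
use of chi-square quantiles. Our method gives only the
comparison~\eqref{wilks} of exponential moments.

\end{document}
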